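# NEAR-OPTIMAL NON-NEGATIVE MATRIX FACTORIZATION WITH A FEATURE MAP: EXPONENTIAL EXCESS RANK IS NECESSARY AND SUFFICIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the FFNMF problem of Oliver and Vasylkevych, the approximation $V\approx CWH$ with a given feature map $C$ and unknown non-negative factors of fixed inner dimension $k$, can be solved near-optimally in polynomial time. Without a feature map, exact factorizability is decidable in polynomial time for every fixed $k$. We show that with a feature map it is decidable in polynomial time for $k\le2$ and NP-complete for every $k\ge3$. Moreover, even for binary $C$ and $V$ and constant $k$, it is NP-hard to distinguish matrices that factor with inner dimension $k$ from those that need inner dimension $2^{\Omega(k)}$. Conversely, for weights of bounded ratio, we give a deterministic polynomial time algorithm which uses inner dimension $k^22^k$ and comes within a factor $1+\varepsilon$ of the best error at inner dimension $k$. Thus, unless $\mathrm P=\mathrm{NP}$, the inner dimension at which a relative error guarantee becomes tractable is $2^{\Theta(k)}$.

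## 1. Introduction

In non-negative matrix factorization (NMF), a non-negative $m\times n$ matrix is modeled as

$$V\approx WH, \tag{1}$$

where the factors are non-negative and their inner dimension $k$ is small. Oliver and Vasylkevych [15] studied the variant

$$V\approx CWH, \tag{2}$$

called factorizable feature matrix NMF (FFNMF), in which a known non-negative matrix $C$ maps hidden features to observed quantities. They adapted the updates of Lee and Seung [12] to a weighted least squares version of (2) and showed that limits of their iteration are stationary. They report good results at very low rank, but point out that they cannot prove these results to be optimal or near-optimal.

This leaves the question whether any efficient method can have such a guarantee. The NP-hardness theorem of Vavasis [19] does not answer it, because there $k$ grows with the input. Indeed, for fixed $k$, the existence of an exact factorization (1) can be decided in polynomial time, as shown by Arora, Ge, Kannan, and Moitra [2] and, with a better exponent, by Moitra [14]. Computing the optimal error is NP-hard for weighted problems at $k=1$ [8] and, by a recent result, for unweighted NMF at $k=2$ [18]. These reductions concern accurate computation of the optimum. They do not exclude, for unit weights, an algorithm that comes within a constant factor of it. On the algorithmic side, [2] approximates (1) with an error bounded by a multiple of $\|V\|$. Relative error guarantees, with or without an increase in rank, are known for several weighted problems without sign constraints [3, 20].

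Let $\mathrm{opt}_k$ denote the least error in (2) at inner dimension $k$. We look for polynomial time algorithms that return non-negative factors of a possibly larger inner dimension $k'$ with

$$\text{error}\le\rho\cdot\mathrm{opt}_k. \tag{3}$$

Our main result is that, unless $\mathrm P=\mathrm{NP}$, the least $k'$ for which this is possible satisfies

$$2^{\lfloor k/4\rfloor/2}\le k'\le k^2\,2^k. \tag{4}$$

The lower bound holds for binary $C$ and $V$, unit weights, and every finite $\rho$, which may even depend on the input. The upper bound holds for every fixed $\rho>1$, arbitrary $C$ and $V$, and weights of bounded ratio. We also locate the onset of hardness: exact FFNMF is easy for $k\le2$ and NP-complete for $k=3$, even when $V$ has four columns. Finally, inner dimension $k$ can be retained if an additive error $\delta\|V\|$ is accepted, at a cost polynomial in $1/\delta$.

The proofs build on several earlier ideas. Matsui [13] encoded a Boolean vector in the digits of a single number and tested its integrality with a quadratic function; related small linear descriptions of moment curves appear in [5]. We combine such an encoding with the relaxation of Sherali and Adams [16]. Pseudo-moment matrices have been used to prove rank gaps under general linear constraints, most recently by Guruswami, Ren, and Tang [10]. Those constraints tie different columns together. The equation $CX=V$ acts on each column of $X$ separately, and the main difficulty in our lower bound is to force large rank nonetheless. At rank three, we use the interpretation of NMF in terms of nested polytopes [9, 19]. Our algorithm uses the partitioning of columns from [2], together with row sampling [6, 7].

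Section 2 fixes notation and reduces signed linear systems to binary feature maps. Section 3 contains a positivity result on which both hardness proofs rest. We treat rank three in Section 4 and the exponential gap in Section 5. Section 6 collects two facts on non-negative least squares, from which we derive the algorithms in Section 7. We close with a discussion of the scope of the results.

## 2. Rank relative to a feature map

We write $\mathrm{Mat}^+_{m,n}$ for the non-negative real $m\times n$ matrices, $\odot$ for the element-wise product, $\mathbb 1$ for an array of ones, and $\mathbb 1_J$ for the indicator vector of an index set $J$. The Frobenius norm is $\|\cdot\|$, and $\|A\|_M=\|\sqrt M\odot A\|$. The convex cone generated by the rows of $H$ is $\mathcal R(H)$. Inputs and outputs of algorithms are rational, and running time is measured in bit operations.

For $M,V\in\mathrm{Mat}^+_{m,n}$ and $C\in\mathrm{Mat}^+_{m,l}$, set

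$$\mathrm{opt}_k=\inf\bigl\{\|V-CWH\|_M : W\in\mathrm{Mat}^+_{l,k},\ H\in\mathrm{Mat}^+_{k,n}\bigr\}. \tag{5}$$

The cost functional in [15] is one half of the square of this norm. We let $\operatorname{rk}_CV$ denote the least $k$ for which $V=CWH$ has a real non-negative solution, with $\operatorname{rk}_CV=\infty$ if there is none.

In any product $CWH$, we may normalize the rows $h_i$ of $H$ to have sum one. (A zero row is replaced by any such row, and the corresponding column of $W$ by zero.) As there is no cancellation among non-negative terms, the columns $u_i$ of $U=CW$ then satisfy

$$\|u_i\|\le\sqrt n\,\|u_i\|\,\|h_i\|\le\sqrt n\,\|UH\|. \tag{6}$$

The cone generated by the columns of $C$ is closed, so the infimum (5) is attained when all weights are positive. In that case, $\mathrm{opt}_k=0$ if and only if $\operatorname{rk}_CV\le k$.

The two lowest ranks are settled by the classical argument for NMF [17].

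**Proposition 1.** *For $k\le2$, we have $\operatorname{rk}_CV\le k$ if and only if $\operatorname{rank}V\le k$ and $CX=V$ has a non-negative solution. This can be decided in polynomial time.*

*Proof.* Both conditions are necessary. If they hold, the columns of $V$ generate a pointed cone of dimension at most two, which is already generated by $\operatorname{rank}V$ of them. The corresponding columns of $X$ form $W$. The conditions are checked by elimination and linear programming. □

For the hardness proofs, it is convenient to allow coefficients of either sign.

**Definition 2.** *A pinned system consists of a rational matrix $A$ with $l_0$ columns and a rational matrix $G\in\mathrm{Mat}^+_{g,n}$ with $1\le g\le l_0$. A solution is a matrix $X\in\mathrm{Mat}^+_{l_0,n}$ with $AX=0$ whose first $g$ rows equal $G$.*

**Lemma 3.** *Given a pinned system and a positive integer $\Lambda$, one can construct in polynomial time a matrix $C$ with entries in $\{0,1\}$ and a matrix $V$, each of whose rows is a row of $G$ or equals $\Lambda\mathbb 1$, with the following properties.*

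*(i) If $X'\ge0$ and $CX'=V$, then the first $l_0$ rows of $X'$ solve the pinned system.*

*(ii) If $X$ is a solution, $H\in\mathrm{Mat}^+_{k,n}$, and all rows of $X$ and of $\Lambda\mathbb 1-X$ lie in $\mathcal R(H)$, then $\operatorname{rk}_CV\le k$.*

*Proof.* Clear denominators in $A$, then divide by a power $2^q$ so large that the absolute values in each row sum to less than one. For each unknown row $x_a=x_{a,0}$ of $X$, introduce further unknown rows subject to

$$x_{a,i}=x'_{a,i},\qquad x_{a,i-1}=x_{a,i}+x'_{a,i}\qquad(1\le i\le q). \tag{7}$$

These equations force $x_{a,i}=2^{-i}x_a$. By expanding the coefficients in binary and separating signs, we can write each row of $AX=0$ as $y=y'$, where each side is a possibly empty sum of distinct unknown rows. The equations (7) also have this form. Replace each equation $y=y'$ by the pair

$$y+s=\Lambda\mathbb 1,\qquad y'+s=\Lambda\mathbb 1, \tag{8}$$

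with a new unknown row $s$ for each pair. Together with the equations prescribing $x_1,\dots,x_g$, this is a system $CX'=V$ of the required form, and (i) holds.

For (ii), extend $X$ to $X'$ by (7) and (8). Each $y$ equals $\sum_a c_ax_a$ with $c_a\ge0$ and $\sum_a c_a\le1$. Since $\Lambda\mathbb 1=x_1+(\Lambda\mathbb 1-x_1)\in\mathcal R(H)$, we have

$$s=\sum_a c_a(\Lambda\mathbb 1-x_a)+\Bigl(1-\sum_a c_a\Bigr)\Lambda\mathbb 1\in\mathcal R(H).$$

Hence all rows of $X'$ lie in $\mathcal R(H)$, that is, $X'=WH$ with $W\ge0$. □

## 3. Pseudo-moments of a Cantor variable

Let $\varphi$ be an instance of 3-SAT in the variables $z_1,\dots,z_N$, with three distinct variables in each clause. A *literal* is one of the functions $z_a$ or $1-z_a$ on $\{0,1\}^N$. A *term of order $D$* is a product of at most $D$ literals, the empty product being $1$. We write $\mathcal P_D$ for the linear span of these terms and $\mathcal C_D$ for the convex cone they generate. Then $\mathcal C_D\,\mathcal C_{D'}\subset\mathcal C_{D+D'}$, and literals satisfy

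$$1-\ell_1\cdots\ell_r=\sum_{i=1}^r\ell_1\cdots\ell_{i-1}(1-\ell_i). \tag{9}$$

The *violation term* of a clause is the product of three literals which equals one exactly when the clause is false.

For $D\ge3$, let $\mathcal K_D$ be the cone of linear functionals on $\mathcal P_D$ that are non-negative on $\mathcal C_D$ and vanish on all violation terms. This is a Sherali–Adams relaxation [16] of $\varphi$. By (9), if $\mu\in\mathcal K_D$ and the terms $c,c'$ have at most $D$ factors in total, then

$$0\le\mu(cc')\le\mu(c). \tag{10}$$

In particular, $\mu(1)=0$ implies $\mu=0$.

We represent a functional by its values on all terms of order $D$. These values are constrained by homogeneous linear equations, obtained by expanding each term into multilinear monomials. Thus, for fixed $D$, the cone $\mathcal K_D$ has a description $\{w\ge0: Aw=0\}$ that can be computed in polynomial time. If $z^*$ satisfies $\varphi$, then evaluation at $z^*$ is an element $\mu^*\in\mathcal K_D$ whose coordinates are all zero or one.

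We encode assignments as points of the Cantor set through

$$t=\sum_{a=1}^N\frac2{3^a}\,z_a,\qquad\text{so that}\qquad 1-t=3^{-N}+\sum_{a=1}^N\frac2{3^a}\,(1-z_a). \tag{11}$$

**Lemma 4.** *For every $\sigma\in\mathbb R$, there are $\gamma>0$ and $z^\circ\in\{0,1\}^N$ such that*

$$(t-\sigma)^2-\gamma\sum_{a=1}^N|z_a-z^\circ_a|\in\mathcal C_3. \tag{12}$$

*Proof.* Each $|z_a-z_a^\circ|$ is a literal, so (12) persists when $\gamma$ is decreased. We use induction on $N$, the case $N=0$ being trivial. Write $3t=2z_1+t'$ and $\zeta=3\sigma$. Then $t'$ is the function (11) of the remaining variables, so $t'\in\mathcal C_1$, and $1-t'$ is a positive constant plus an element of $\mathcal C_1$. Since $z_1^2=z_1$,

$$9(t-\sigma)^2=(t'-\zeta)^2+4z_1\,[t'+1-\zeta], \tag{13a}$$

$$9(t-\sigma)^2=(t'+2-\zeta)^2+4(1-z_1)\,[\zeta-1-t'], \tag{13b}$$

$$9(t-\sigma)^2=z_1\,[t'+2-\zeta]^2+(1-z_1)\,[\zeta-t']^2. \tag{13c}$$

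Use (13a) if $\zeta<1$, (13b) if $\zeta\ge2$, and (13c) otherwise. In each case, every square bracket in the chosen identity is a positive constant plus an element of $\mathcal C_1$.

In the first two cases, apply the induction hypothesis to the first summand and set $z_1^\circ=0$ or $z_1^\circ=1$, respectively. In the third case, the right hand side is a positive constant plus an element of $\mathcal C_3$. As $1-N^{-1}\sum_a z_a\in\mathcal C_1$, we may take $z^\circ=0$. □

**Proposition 5.** *Suppose that $\varphi$ is unsatisfiable. Let $r\ge1$, $D\ge3r$, and $\mu\in\mathcal K_D$ with $\mu(1)>0$. Then $\mu(p(t)^2)>0$ for every non-zero real polynomial $p$ of degree at most $r$.*

*Proof.* First let $p(t)=t-\sigma$. The point $z^\circ$ from Lemma 4 violates some clause. If $\ell_1\ell_2\ell_3$ is its violation term, then the $1-\ell_i$ are three distinct summands in (12). By (9), (10), and (12),

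$$0<\mu(1)=\mu(1-\ell_1\ell_2\ell_3)\le\sum_{i=1}^3\mu(1-\ell_i)\le\gamma^{-1}\mu\bigl((t-\sigma)^2\bigr).$$

In general, factoring $p$ over $\mathbb C$ shows that $p(t)^2$ is a positive multiple of $q_1\cdots q_{\deg p}$, where $q_i=(t-\sigma_i)^2+\tau_i^2\in\mathcal C_3$. For $0\le i<\deg p$, the functional $f\mapsto\mu(q_1\cdots q_if)$ is non-negative on $\mathcal C_3$ and, by (10), vanishes on violation terms. It therefore belongs to $\mathcal K_3$. By the first case, $\mu(q_1\cdots q_i)>0$ implies $\mu(q_1\cdots q_{i+1})>0$, and the claim follows by induction. □

## 4. Hardness at rank three

Exact NMF at rank three amounts to nesting a triangle between two polygons, which is easy when the polygons are listed explicitly [1, 9]. With a feature map, the outer polygon may have exponentially many vertices. We choose it so that a nested triangle must have a vertex on a parabola, and so that the relevant arc can be reached only if $\varphi$ is satisfiable. The triangles below come from the classical Braikenridge–Maclaurin construction of a conic.

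**Theorem 6.** *For every fixed $k\ge3$, deciding whether $\operatorname{rk}_CV\le k$ is NP-hard. This holds even if $C$ has entries in $\{0,1\}$, and $V$ has $k+1$ columns and entries in $\{0,1,\dots,11\}$.*

*Proof.* We begin with $k=3$. Let $(x_i,y_i)$, $i=1,\dots,4$, be the four points $(\pm2,2\pm\frac15)$. Each column of our pinned system has the form $w=(\omega,\xi,\eta,\lambda_1,\dots,\lambda_4,\mu)$. The equations $Aw=0$ consist of those describing $\mu\in\mathcal K_3$ and

$$\omega=\mu(1)+\sum_i\lambda_i,\qquad \xi-2\omega=\frac{\mu(t)}5+\sum_i\lambda_ix_i,\qquad \frac\eta5=\frac{\mu(t^2)}{25}+\sum_i\lambda_iy_i. \tag{14}$$

A non-zero $w\ge0$ with $Aw=0$ has $\omega>0$. It determines the point

$$\pi(w)=\Bigl(\frac\xi\omega-2,\ \frac\eta{5\omega}\Bigr)$$

in the strip $|x|\le2$. We pin the rows $\omega,\xi,\eta$ to

$$G=\begin{pmatrix}1&1&1&1\\3&1&2&2\\5&5&10&1\end{pmatrix},$$

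whose columns represent the points

$$p_1=(1,1),\qquad p_2=(-1,1),\qquad p_3=(0,2),\qquad p_4=(0,\tfrac15).$$

Let $C$ and $V$ be given by Lemma 3 with $\Lambda=11$.

Suppose that $z^*$ satisfies $\varphi$, and put $\tau=t(z^*)/5\in[0,\frac15)$. Consider the triangle with vertices

$$(\tau,\tau^2),\qquad(2,2+\tau),\qquad(-2,2-\tau).$$

Each vertex is $\pi(w)$ for some $w$ with $Aw=0$, $\omega=1$, and all coordinates in $[0,11]$. For the first vertex, take $\mu=\mu^*$; for the other two, take $\mu=0$. Let $W$ have these three columns.

The points $p_1,p_2,p_3$ lie on the sides of the triangle. The side through $p_2$ also passes through $(0,\tau)$, so the triangle contains $p_4$. Let $H\in\mathrm{Mat}^+_{3,4}$ hold the barycentric coordinates of the four points. Then $X=WH$ is a solution, and $11\cdot\mathbb 1-X=(11\cdot\mathbb 1-W)H$. Lemma 3 gives $\operatorname{rk}_CV\le3$.

Now suppose that $\varphi$ is unsatisfiable but $\operatorname{rk}_CV\le3$. Then the pinned system has a solution $X=WH$ with non-negative factors of inner dimension three. Since $G$ has rank three, so do $W$ and $H$. Thus $AWH=0$ implies $AW=0$, and the images under $\pi$ of the columns of $W$ are the vertices of a triangle containing $p_1,\dots,p_4$.

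One vertex $u=(x,y)$ must have $y\le\frac15$. Normalize the corresponding column to $\omega=1$ and put $\lambda=\sum_i\lambda_i$. By (14), $y\ge\frac95\lambda$. Hence $\lambda\le\frac19$ and

$$|x|\le\tfrac15(1-\lambda)+2\lambda\le\tfrac25.$$

Again by (14),

$$y-x^2=\mu\bigl((t/5-x)^2\bigr)+\sum_i\lambda_i\,(y_i-2xx_i+x^2)>0. \tag{15}$$

Here the first summand is positive by Proposition 5, as $\mu(1)\ge\frac89$, and each parenthesis in the sum is at least $\frac95-\frac85$.

Let $g_\pm$ be the affine functions whose graphs pass through $u$ and $(\pm1,1)$. Then $g_+$ is increasing and $g_-$ is decreasing. A point strictly above both graphs has the form $u+a(p_1-u)+b(p_2-u)$ with $a,b>0$. It lies in the interior of the angle of the triangle at $u$, so it is not a vertex.

All three vertices therefore lie on or below the graph of the convex function $\max(g_+,g_-)$. They also lie in the strip $|x|\le2$, so the whole triangle lies on or below the chord of this function over $[-2,2]$. By (15), the height of the chord at abscissa zero is

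$$\frac{g_+(2)+g_-(-2)}2=1+\frac{1-y}{1-x^2}<2.$$

Thus the triangle misses $p_3$, a contradiction.

For $k>3$, replace $C$ and $V$ by the block diagonal matrices $C\oplus I_{k-3}$ and $V\oplus I_{k-3}$. In a non-negative factorization, a rank one summand that contributes to a diagonal entry of the identity block must vanish everywhere else. The least inner dimension therefore increases by exactly $k-3$. □

## 5. An exponential gap

We now construct instances with $n=2^d$ columns, indexed by $j=0,\dots,n-1$. Column $j$ will determine both a functional $\mu_j$ and the shifted functional $f\mapsto\mu_j(t^jf)$. Nothing forces different columns to use the same $\mu_j$. We show, however, that for unsatisfiable $\varphi$ the two families cannot together have small dimension. We write $e_j$ for the unit vectors and $x$ for an indeterminate.

**Lemma 7.** *Let $\mathcal N\subset\mathbb R^n$ be a subspace of codimension $r$, where $r^2<n$. Let $\mathcal L\subset\mathbb R[x]^n$ consist of the vectors $(a_j)_j$ and $(a_jx^j)_j$ with $a\in\mathcal N$. Then there is an identity*

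$$p\,e_{j_0}=\sum_i q_i\,v_i \tag{16}$$

*with $v_i\in\mathcal L$, where $p\ne0$ and the $q_i$ are real polynomials of degree at most $n^2$.*

*Proof.* Suppose that the span of $\mathcal L$ over the field $\mathbb R(x)$ contains no unit vector. Then its annihilator is contained in no coordinate hyperplane. As the field is infinite, the annihilator contains a vector $y$ with all $y_j\ne0$. After clearing denominators, the $y_j$ are polynomials.

The real linear maps $a\mapsto\sum_j a_jy_j$ and $a\mapsto\sum_j a_jx^jy_j$ vanish on $\mathcal N$, so their images have dimension at most $r$. Polynomials of distinct degrees are linearly independent. Hence $\deg y_j$ takes at most $r$ values, and so does $\deg(x^jy_j)$. Their difference is $j$, which gives $n\le r^2$, a contradiction.

Thus some $e_{j_0}$ lies in the span. Choose a basis of the span from $\mathcal L$ and solve for the coefficients of $e_{j_0}$ by Cramer's rule. The determinants involved have order at most $n$ and entries of degree less than $n$. This yields (16). □

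**Proposition 8.** *Suppose that $\varphi$ is unsatisfiable, and let $D=3n^2$. For $0\le j<n$, let $\mu_j\in\mathcal K_D$ with $\mu_j(1)=1$, and define $\nu_j(f)=\mu_j(t^jf)$ for $f\in\mathcal P_{D-n+1}$. Then the pairs $(\mu_j,\nu_j)$ span a space of dimension at least $\sqrt n$.*

*Proof.* Otherwise, Lemma 7 applies to the space $\mathcal N$ of linear relations among these pairs. For every $v\in\mathcal L$ and $f\in\mathcal P_{2n^2}\subset\mathcal P_{D-n+1}$, the definition of $\mathcal N$ gives

$$\sum_j\mu_j\bigl([v]_j(t)\,f\bigr)=0,$$

where $[v]_j$ is the $j$th component of $v$. Take $v=v_i$ and $f=q_i(t)\,p(t)$, and sum over $i$. By (16), $\mu_{j_0}(p(t)^2)=0$, contrary to Proposition 5. □

It remains to carry out the multiplication by $t^j$ in such a way that a satisfying assignment gives a small inner dimension. We do so one binary digit of $j$ at a time.

**Theorem 9.** *Fix $d\ge1$. From $\varphi$, one can construct in polynomial time matrices $C$ and $V$ with entries in $\{0,1\}$, where $V$ has $2^d$ columns, such that:*

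*(i) If $\varphi$ is satisfiable, then $\operatorname{rk}_CV\le4d$.*

*(ii) If $\varphi$ is unsatisfiable, then every $X'\ge0$ with $CX'=V$ has rank at least $2^{d/2}$. In particular, $\operatorname{rk}_CV\ge2^{d/2}$.*

*Proof.* Put $n=2^d$, $D=3n^2$, and $D_s=D-2^s+1$. For each $s=0,\dots,d-1$, a column of the pinned system contains numbers $b_s,\bar b_s,y_s,\bar y_s$ and functionals $\alpha_s,\beta_s\in\mathcal K_{D_s}$. Besides the equations describing these cones, we impose

$$\alpha_0(1)+\beta_0(1)=b_0+\bar b_0, \tag{17a}$$

$$\alpha_s(1)+\bar y_s=\bar b_s,\qquad\beta_s(1)+y_s=b_s, \tag{17b}$$

$$\alpha_{s+1}(c)+\beta_{s+1}(c)=\alpha_s(c)+\beta_s(t^{2^s}c), \tag{17c}$$

where (17c) is required for $s\le d-2$ and all terms $c$ of order $D_{s+1}$. It is well defined because $D_{s+1}+2^s=D_s$.

In column $j$, we pin $b_s$ to the coefficient of $2^s$ in the binary expansion of $j$, and $\bar b_s$ to $1-b_s$. For fixed $d$, this system can be written down in polynomial time. Lemma 3 with $\Lambda=1$ gives binary matrices $C$ and $V$. In what follows, $j_s=j\bmod2^s$.

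To prove (i), let $z^*$ satisfy $\varphi$ and put $\tau=t(z^*)\in[0,1)$. With the convention $0^0=1$, define column $j$ by

$$\alpha_s=\bar b_s\tau^{j_s}\mu^*,\qquad\beta_s=b_s\tau^{j_s}\mu^*,\qquad\bar y_s=\bar b_s(1-\tau^{j_s}),\qquad y_s=b_s(1-\tau^{j_s}).$$

Since $j_0=0$ and $j_{s+1}=j_s+2^sb_s$, this is a solution $X$. Let $H$ consist of the $4d$ rows $\alpha_s(1),\beta_s(1),\bar y_s,y_s$ of $X$. For each $s$, these four rows add up to $\mathbb 1$. By (17b), and because $\mu^*$ has binary coordinates, every row of $X$ is the sum of a subset of one such quadruple. Its complement to $\mathbb 1$ is the sum of the remaining members. Lemma 3(ii) now applies.

To prove (ii), let $X$ be the solution of the pinned system contained in $X'$. In column $j$, set $\mu_j=\alpha_0+\beta_0\in\mathcal K_D$, so that $\mu_j(1)=1$. By (17b) and (10), $\beta_s=0$ if $b_s=0$, and $\alpha_s=0$ if $b_s=1$. Induction on $s$ in (17c) gives

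$$(\alpha_s+\beta_s)(f)=\mu_j(t^{j_s}f)\qquad(f\in\mathcal P_{D_s}),$$

and one further step gives

$$\alpha_{d-1}(f)+\beta_{d-1}(t^{2^{d-1}}f)=\mu_j(t^jf)=\nu_j(f)\qquad(f\in\mathcal P_{D-n+1}).$$

Thus $(\mu_j,\nu_j)$ is the image of column $j$ of $X$ under a linear map that does not depend on $j$. By Proposition 8, $\operatorname{rank}X'\ge\operatorname{rank}X\ge\sqrt n$. □

**Corollary 10.** *Fix $k\ge3$, and suppose that $k'\le k$ or $k'<2^{\lfloor k/4\rfloor/2}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm returns non-negative factors of inner dimension $k'$ satisfying (3), even if $M=\mathbb 1$ and $\rho$ is an arbitrary finite function of the input.*

*Proof.* Run the algorithm on the instance from Theorem 6, or on that from Theorem 9 with $d=\lfloor k/4\rfloor$. Its output has error zero if and only if $\varphi$ is satisfiable. □

## 6. Non-negative least squares with low rank data

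We turn to the upper bound. From now on, $k$, a tolerance $\varepsilon\in(0,1]$, and an integer $\kappa\ge1$ are fixed, and the weights are scaled so that

$$1\le M_{ij}\le\kappa. \tag{18}$$

A quantity is called *bounded* if it has a bound depending only on $k,\kappa,\varepsilon$. A *list* is a family that can be enumerated in polynomial time. A bounded number of successive choices from lists again gives a list.

Let $Z\subset\mathbb R^n$ be a subspace of bounded dimension $r$, given by a rational basis. We use two standard facts. First, the sign vectors of elements of $Z$ form a list. They correspond to the $O(n^r)$ faces of a hyperplane arrangement and can be generated one coordinate at a time by linear programming. Second, the extreme rays of $Z\cap\mathbb R^n_+$ form a list, since each is determined by the vanishing of $r-1$ coordinates.

The next lemma adapts the partitioning argument of [2] to least squares.

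**Lemma 11.** *From $Z$, one can compute a list of partitions $(J_I)_{I\subset\{1,\dots,k\}}$ of $\{1,\dots,n\}$, with empty parts allowed, that has the following property. Let $B$ be any real $p\times k$ matrix and $Y$ any real $p\times n$ matrix with rows in $Z$. Then there are a minimizer $H\in\mathrm{Mat}^+_{k,n}$ of $\|Y-BH\|$ and a partition in the list such that, on $J_I$, row $i$ of $H$ vanishes if $i\notin I$ and agrees with an element of $Z$ if $i\in I$.*

*Proof.* Call $I$ admissible if the corresponding columns of $B$ are linearly independent; the empty set is admissible. For such $I$, let $h^I(y)$ be the unconstrained minimizer of $\|y-Bh\|$ among vectors supported on $I$. It depends linearly on $y$. It is a minimizer over $h\ge0$ precisely when

$$h_i^I(y)\ge0\quad(i\in I),\qquad\bigl[B^T(Bh^I(y)-y)\bigr]_i\ge0\quad(i\notin I). \tag{19}$$

Every $y$ satisfies (19) for some admissible $I$, because, by Carathéodory's theorem, a non-negative minimizer of minimal support uses independent columns.

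Order the subsets of $\{1,\dots,k\}$. Assign $j$ to the first admissible $I$ for which column $Y_j$ satisfies (19), and let $h^I(Y_j)$ be column $j$ of $H$. A linear form applied to all columns of $Y$ gives an element of $Z$. Hence $H$ has the asserted structure, and the partition is determined by the family of admissible sets and at most $k2^k$ sign vectors of $Z$. Enumerating all such data gives a list that does not depend on $B$ or $Y$. □

For a real $m\times k$ matrix $U$, put

$$E(U)=\min_{H\ge0}\|V-UH\|_M.$$

We show by leverage score sampling [7] that a bounded number of rows suffices to determine a near-minimizer.

**Lemma 12.** *For every $U$, there is a non-negative diagonal matrix $\Omega$ with at most $s=\lceil15k^2\kappa^2/\varepsilon\rceil$ non-zero entries such that every minimizer $\tilde H\ge0$ of $\|V-UH\|_{\Omega M}$ satisfies*

$$\|V-U\tilde H\|_M^2\le(1+\varepsilon)\,E(U)^2.$$

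*Proof.* We may assume $U\ne0$. Let $H^*$ attain $E(U)$ and put $R=V-UH^*$. Let the $r\le k$ columns of $Q$ be an orthonormal basis of the range of $U$, and let $q_i$ denote the rows of $Q$.

Draw $s$ row indices independently with probabilities $p_i=\|q_i\|^2/r$. Let $\Omega_{ii}$ be the number of occurrences of $i$ divided by $sp_i$, or zero if $p_i=0$. For any matrix $Y$ with rows $y_i$, the product $Q^T\Omega Y$ is an average of $s$ independent matrices with mean $Q^TY$. Hence

$$\mathbb E\,\|Q^T(\Omega-I)Y\|^2\le\frac1s\sum_{p_i>0}\frac{\|q_i\|^2\|y_i\|^2}{p_i}\le\frac ks\,\|Y\|^2.$$

Apply this to $Y=Q$ and to $Y=M\odot R$, and write $\Gamma=Q^T(\Omega-I)(M\odot R)$. By Markov's inequality, some outcome satisfies both

$$\|Q^T\Omega Q-I\|^2\le\frac{3k^2}s\le\frac14\qquad\text{and}\qquad\|\Gamma\|^2\le\frac{3k\kappa}s\,E(U)^2. \tag{20}$$

Fix a column index $j$, let $M_j$ be the diagonal matrix of its weights, and write $\Delta=U(\tilde H_j-H_j^*)=Q\xi$. The first order conditions of the two convex problems give

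$$a\equiv-\Delta^TM_jR_j\ge0\qquad\text{and}\qquad\Delta^T\Omega M_j(R_j-\Delta)\ge0.$$

Together with (18) and (20), they imply

$$\tfrac12\|\xi\|^2\le\Delta^T\Omega M_j\Delta\le\Delta^T\Omega M_jR_j=\xi^T\Gamma_j-a.$$

Therefore $\|\xi\|\le2\|\Gamma_j\|$ and $a\le\frac12\|\Gamma_j\|^2$. Replacing $H_j^*$ by $\tilde H_j$ increases the squared weighted error by

$$\Delta^TM_j\Delta+2a\le5\kappa\,\|\Gamma_j\|^2.$$

Summing over $j$ and using (20) completes the proof. □

## 7. Near-optimal solutions in polynomial time

Set $K=k^22^k$. We construct a list of cones with $K$ generators, one of which contains the rows of a near-optimal right factor. The list does not depend on the feature map.

**Proposition 13.** *From $V$ and $M$, one can compute a list of rational matrices $H'\in\mathrm{Mat}^+_{K,n}$ with unit row sums that has the following property. For every real $m\times k$ matrix $U$, there are $H'$ in the list and $T\in\mathrm{Mat}^+_{k,K}$ with*

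$$\|V-UTH'\|_M\le(1+\varepsilon)\,E(U). \tag{21}$$

*Proof.* It suffices to obtain the factor $1+c\varepsilon$, with $c$ depending only on $k$ and $\kappa$, when $1/\varepsilon$ is an integer. Rounding the weights up to multiples of $\varepsilon$ preserves (18) and changes squared norms by a factor of at most $1+\varepsilon$. We may therefore assume that the weights take a bounded number of values. Fix $U$ and write $E=E(U)$. Every choice below is made from a list that does not depend on $U$.

*Step 1: a subspace of bounded dimension.* Take $\Omega$ from Lemma 12, and let $S$ be the set of indices of its non-zero entries. The possible sets $S$ form a list. Let $U_S$ and $V_S$ consist of the rows indexed by $S$, and let $Z_S$ be the row space of $V_S$.

Group the column indices $j$ according to the vector $(M_{ij})_{i\in S}$. The number of groups is bounded. For each group, let $\Theta$ be diagonal with entries $(\Omega_{ii}M_{ij})^{1/2}$, $i\in S$, where $j$ is any member of the group. Apply Lemma 11 with $Z=Z_S$, $B=\Theta U_S$, and $Y=\Theta V_S$, and keep those columns of the minimizer that belong to the group.

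These columns form a minimizer $\tilde H$ as in Lemma 12. So $\tilde X=U\tilde H$ satisfies

$$\|V-\tilde X\|_M\le(1+\varepsilon)E. \tag{22}$$

Intersecting each group with the parts of its partition divides $\{1,\dots,n\}$ into a bounded number of sets $J$. The rows of $\tilde H$, and hence those of $\tilde X$, lie in

$$Z_1=\sum_J\mathbb 1_J\odot Z_S.$$

This space has bounded dimension and comes from a list.

*Step 2: reduction to dimension $2k$.* We use the following theorem of Deshpande, Rademacher, Vempala, and Wang [6]. Every real matrix $V$ has a set of at most $k$ rows such that the orthogonal projection $P_0$ onto their span $Z_0$ satisfies

$$\|V(I-P_0)\|^2\le(k+1)\min_{\operatorname{rank}X\le k}\|V-X\|^2.$$

The possible spaces $Z_0$ form a list. By (18) and (22),

$$\|\tilde X(I-P_0)\|\le\|\tilde X-V\|+\|V(I-P_0)\|\le(k+3)E.$$

The matrix $\tilde X(I-P_0)$ has rank at most $k$. Write it as a sum $\sum_i f_ig_i^T$ of at most $k$ terms with orthonormal $g_i\in Z_0+Z_1$.

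We can compute a bounded number of rational points of $Z_0+Z_1$ that approximate every unit vector of this space to within $\varepsilon$. To do so, take a grid with respect to a rational orthogonal basis whose vectors have lengths in $[\frac12,1]$. Choose such points $g_i'$ with $\|g_i-g_i'\|\le\varepsilon$, and set

$$Y=\tilde XP_0+\sum_i f_i\,(g_i')^T.$$

Then

$$\|Y-\tilde X\|\le\varepsilon\sum_i\|f_i\|\le\varepsilon\sqrt k\,(k+3)E. \tag{23}$$

The rows of $Y$ lie in $Z=Z_0+\operatorname{span}\{g_i'\}$, which has dimension at most $2k$ and comes from a list.

*Step 3: non-negative generators.* Apply Lemma 11 to this $Z$ and $Y$ with $B=U$. We obtain a minimizer $\hat H$ and a partition $(J_I)$. The columns of $U\hat H$ are the Euclidean projections of the columns of $Y$ onto the cone $U\mathbb R^k_+$. This projection is non-expansive and fixes the columns of $\tilde X$, so $\|U\hat H-\tilde X\|\le\|Y-\tilde X\|$. By (22) and (23),

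$$\|V-U\hat H\|_M\le\bigl(1+\varepsilon+\varepsilon\sqrt{\kappa k}\,(k+3)\bigr)E.$$

Row $i$ of $\hat H$ is a sum, over the $2^{k-1}$ sets $I\ni i$, of elements of the cones

$$(\mathbb 1_{J_I}\odot Z)\cap\mathbb R^n_+.$$

Each of these cones is pointed and has dimension at most $2k$. By Carathéodory's theorem, each summand is a non-negative combination of at most $2k$ extreme rays. Altogether, at most $k\cdot2^{k-1}\cdot2k=K$ rays are needed, each from a list. Normalize their generators to have sum one and take them as the rows of $H'$, padding with rows $\mathbb 1/n$ if necessary. Then $\hat H=TH'$ with $T\ge0$. □

For a fixed right factor, minimization over $W\ge0$ is a convex quadratic program. For rational data, an exact rational minimizer can be found in polynomial time [11]. The algorithm solves this program for each $H'$ in the list and returns the best result.

**Theorem 14.** *Fix $k$, $\kappa$, and $\varepsilon$, and assume (18).*

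*(i) One can compute in deterministic polynomial time non-negative $W$ and $H$ of inner dimension $k^22^k$ with*

$$\|V-CWH\|_M\le(1+\varepsilon)\,\mathrm{opt}_k.$$

*(ii) Given a rational $\delta>0$, one can compute non-negative $W$ and $H$ of inner dimension $k$ with*

$$\|V-CWH\|_M\le(1+\varepsilon)\,\mathrm{opt}_k+\delta\,\|V\|_M$$

*in deterministic time polynomial in the input length and $1/\delta$.*

*Proof.* Let $W^*$ be an optimal left factor and put $U=CW^*$, so that $E(U)=\mathrm{opt}_k$. Take $H'$ and $T$ from Proposition 13. The matrix $W^*T$ is feasible for the quadratic program with right factor $H'$. This proves (i).

For (ii), normalize the rows of $T$ to have sum one, adjusting $W^*$ as in Section 2. The rows of $TH'$ then also have sum one. Since $\mathrm{opt}_k\le\|V\|_M$, estimates (6) and (21) give $\|u_i\|\le3\sqrt n\,\|V\|_M$.

Rounding the entries of $T$ down to multiples of $\theta$ changes each row of $TH'$ by at most $K\theta$ in norm. It therefore changes $UTH'$ by at most $3kK\sqrt{\kappa n}\,\theta\,\|V\|_M$ in the weighted norm. Choose $1/\theta=\lceil3kK\kappa n/\delta\rceil$. There are at most $(1+1/\theta)^{kK}$ possible rounded matrices $T'$. Solve the quadratic program for every right factor $T'H'$ and return the best result. □

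Corollary 10 and Theorem 14(i) establish (4). Proposition 13 also completes the classification of the exact problem.

**Theorem 15.** *For every fixed $k\ge3$, deciding whether $\operatorname{rk}_CV\le k$ is NP-complete. Unless $\mathrm P=\mathrm{NP}$, the running time in Theorem 14(ii) cannot be made polynomial in the input length and $\log(1/\delta)$ for any such $k$.*

*Proof.* We use two results from real algebraic geometry [4, Chapters 13 and 14]. For a bounded number of variables, existential sentences over the reals can be decided in time polynomial in the number, degrees, and coefficient lengths of the polynomials. Under the same restriction, quantifiers can be eliminated with output polynomials of polynomially bounded degree and coefficient length.

Take $M=\mathbb 1$. By Proposition 13, $\operatorname{rk}_CV\le k$ if and only if $CWTH'=V$ has a non-negative solution $(W,T)$ for some $H'$ in the list. Write this equation as $L(T)w=v$, where $w$ and $v$ collect the entries of $W$ and $V$. By Carathéodory's theorem, we may assume that the columns $L_I(T)$ indexed by the support $I$ of $w$ are independent. Then

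$$g(T)=\det(L_I^TL_I)>0\qquad\text{and}\qquad w_I(T)=(L_I^TL_I)^{-1}L_I^Tv. \tag{24}$$

Both $g$ and $gw_I$ are polynomial in the $kK$ entries of $T$. Their degrees are polynomially bounded, so they can be computed in polynomial time by interpolation. Given $H'$ and $I$, we can therefore decide in polynomial time whether some $T\ge0$ satisfies $g>0$, $gw_I\ge0$, and $L_I(gw_I)=gv$. Thus $(H',I)$ is a certificate, and the problem is in NP. Theorem 6 gives completeness.

In the instances of Theorem 6, the matrix $H$ itself has a bounded number of entries. Use (24) with $H$ in place of $T$ and the identity in place of $H'$. At a minimizer of (5), we may again choose $w$ with independent supporting columns, and its positive entries satisfy the normal equations. So, for some $I$, the number $\mathrm{opt}_k^2$ is the least element of

$$\bigl\{\|L_I(H)\,w_I(H)-v\|^2 : H\ge0,\ g(H)>0,\ w_I(H)\ge0\bigr\}.$$

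After eliminating $H$, we find that this boundary point is a root of a non-zero integer polynomial with coefficients of polynomial length. Hence $\mathrm{opt}_k$ is either zero or at least $2^{-q}$, where $q$ is a fixed polynomial in the input length. Theorem 14(ii) with $\delta<2^{-q}/\|V\|$ distinguishes the two cases, which proves the second claim. □

## 8. Discussion

A feature map changes the multiplicative updates only slightly, but it changes the complexity of the problem they address. At fixed rank, exact NMF is decidable in polynomial time, while exact FFNMF is NP-complete from rank three on. The hard feature maps are binary, so they do nothing more than add up hidden quantities, as in the aggregation example of [15].

Corollary 10 applies to any deterministic implementation of the updates in [15] with polynomially bounded precision, iteration count, and number of restarts. Unless $\mathrm P=\mathrm{NP}$, no such implementation has a worst case relative error guarantee for $k\ge3$, and for large $k$ a polynomial increase of the inner dimension does not provide one. This is compatible with the good behavior observed in practice. By Theorem 14(ii), the obstruction disappears once an additive error of inverse polynomial size relative to the data is acceptable.

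Three limitations remain. First, (4) determines the order of the exponent but leaves the base of the exponential between $2^{1/8}$ and $2$. Second, the degrees of the polynomial running times in Theorem 14 grow rapidly with $k$, $\kappa$, and $1/\varepsilon$, so these algorithms are not practical solvers. Third, the lower bounds need no weights at all, whereas the upper bound requires (18) and so does not cover missing data.
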